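# The Ranking Problem with Clones as a Cooperative Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondratev and Mazalov rank candidates by the Shapley value of a game built from the ballots. Their ranking is monotone and has the strong Condorcet property. We add independence of clones at every rank, with a set of clones represented by its highest member. Given an agenda, which is either one voter's ballot or an order fixed in advance, we construct a convex game whose Shapley value is computable in polynomial time. The resulting ranking has no ties, is monotone and independent of clones, and has the strong Condorcet property in strict form. For an odd number of voters, a second game needs no agenda. Its ranking is anonymous, neutral and monotone, has the nonstrict strong Condorcet property, and is independent of every clone set that has its own Condorcet winner. We also prove two impossibility results, one for anonymous and neutral procedures and one for procedures based on the tournament matrix.

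## 1. Introduction

We study the problem of ranking all candidates in an election from the ranked ballots of the voters. The lower ranks matter when several positions are filled, or when the winner may decline. We therefore ask for properties of the whole ranking. Several families of methods are available.

In **the cooperative game approach** of Kondratev and Mazalov (2015), the ballots define a characteristic function on coalitions of candidates, and the candidates are ordered by its Shapley value. Their Theorem 1 lists five properties of this order: unanimity, monotonicity, the majority rule, the Condorcet property and the strong Condorcet property. The last one says that a candidate is never ranked below a candidate that it covers. The Copeland method also has these properties. Later work applies power indices to a simple game defined by the majority relation (Kondratev, Mazalov 2020). All these procedures use only the tournament matrix.

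**Clone-independent methods** protect the outcome against the nomination of nearly identical candidates (Tideman 1987). They include ranked pairs (Zavist, Tideman 1989), the Schulze method (Schulze 2011) and Split Cycle (Holliday, Pacuit 2023). Berker et al. (2025) give a recent comparison. Each of these three methods can elect a covered candidate, so none has the strong Condorcet property.

**Ranking by repeated choice** starts from a rule for choosing winners, removes the winners, and continues. The uncovered set and several of its refinements handle clones well (Laffond et al. 1996). However, repeating a monotone choice rule need not produce a monotone ranking (Bouyssou 2004). Thus good properties of the winner do not pass automatically to the lower ranks.

**Agenda methods** use an auxiliary order of the candidates. Agendas are a classical way to reach an uncovered winner (Miller 1980, Banks 1985). Taking the auxiliary order from one ballot, so that it keeps clones together, is an idea of Zavist and Tideman (1989), and we borrow it.

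This paper strengthens the theorem of Kondratev and Mazalov. Using an agenda, Theorem 1 gives a Shapley ranking that has all five properties, never ties two candidates, and is independent of clones at every rank. It holds for any numbers of voters and candidates. We know of no earlier neutral procedure with this combination of properties. Theorem 2 removes the agenda when the number of voters is odd, at the cost of rare ties and a restriction on the clone sets. Theorem 3 explains why some concession is needed. The properties in Theorem 1 are incompatible with anonymity and neutrality taken together. Moreover, if a neutral procedure depends only on the majority margins, then monotonicity, the strong Condorcet property and independence of clones force it to tie every majority cycle. Monotonicity is understood throughout in the pairwise form defined below.

## 2. Ranking procedures and their properties

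There are $n\ge2$ voters and a set $A$ of $m$ candidates. A ballot is a linear order on $A$, and a profile $\pi$ is a list of $n$ ballots. A ranking procedure assigns a weak order $\succeq$ to every profile on every finite set of candidates. We write $\succ$ for its strict part and $\sim$ for a tie. The procedure is *anonymous* if it treats voters symmetrically and *neutral* if it treats candidates symmetrically.

The **tournament matrix** has entries $h(x,y)$, the number of ballots with $x$ above $y$. We say that $x$ *beats* $y$ if $h(x,y)>n/2$. Put $H(x,y)=1$, $1/2$ or $0$ according as $h(x,y)$ is greater than, equal to or less than $n/2$, and put $H(x,x)=1/2$. Candidate $x$ **covers** $y$ if
$$
H(x,y)=1\quad\text{and}\quad H(x,z)\ge H(y,z)\ \text{ for all } z\in A. \tag{1}
$$
Covering is asymmetric and transitive. A nonempty set $D\subseteq A$ is *dominant* if each of its members beats each nonmember. A nonempty set $C\subseteq A$ is a **clone set** if its members are consecutive on every ballot.

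**Example 1.** Three voters rank four candidates.

| Voter 1 | Voter 2 | Voter 3 |
|:-:|:-:|:-:|
| $b$ | $c$ | $d$ |
| $a$ | $d$ | $a$ |
| $c$ | $a$ | $b$ |
| $d$ | $b$ | $c$ |

Here $a$ beats $b$ and $c$, $b$ beats $c$, $c$ beats $d$, and $d$ beats $a$ and $b$. The set $\{a,b\}$ is a clone set, and the only covering is that of $b$ by $a$. The Copeland method places $d$ above $c$, but it ties them when either clone withdraws.

We consider the following properties.

**Unanimity.** If every ballot has $x$ above $y$, then $x\succeq y$. The *strict* form requires $x\succ y$.

**The Condorcet property.** A candidate who beats all others, called a Condorcet winner, is alone in first place. More generally, the *Smith property* requires the members of any dominant set to be ranked strictly above the nonmembers.

**Monotonicity.** Let one voter move $x$ up by one position. For every $z$, each of the relations $x\succeq z$ and $x\succ z$ that held before the move still holds after it.

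Reversing the move shows that lowering $x$ never improves its standing against any $z$. This pairwise form implies monotonicity of the rank of $x$. It is also the form that the argument of Kondratev and Mazalov yields.

**The strong Condorcet property.** If $x$ covers $y$, then $x\succeq y$. The *strict* form requires $x\succ y$.

**The majority rule.** When sufficiently many copies of one ballot are added to any given profile, the collective ranking becomes that ballot.

**Independence of clones.** For a clone set $C$, let $\pi/C$ be the profile obtained by deleting all members of $C$ except one, denoted by $k$.

- **(C1)** Any two candidates outside $C$ compare in the same way under $\pi$ and $\pi/C$.
- **(C2)** Under $\pi$, a highest-ranked member of $C$ compares with each $z\notin C$ as $k$ does under $\pi/C$.

Representing a clone set by its highest member follows Freeman et al. (2014). The clones are not required to be consecutive in the collective ranking. In the spirit of composition consistency (Laffond et al. 1996), we also consider one further condition.

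- **(C3)** The collective order on $C$ is the one obtained by restricting all ballots to $C$.

**Lemma 1.** *The strict strong Condorcet property implies strict unanimity, the Smith and Condorcet properties, and the majority rule.*

*Proof.* If every ballot has $x$ above $y$, then $h(x,z)\ge h(y,z)$ for all other $z$, so $x$ covers $y$.

Let $D$ be dominant, $x\in D$ and $y\notin D$. Then $H(y,z)=0$ for $z\in D$ and $H(x,z)=1$ for $z\notin D$, so again $x$ covers $y$. This gives the Smith property, and hence the Condorcet property.

After more than $n$ copies of a ballot are added, every initial segment of that ballot is dominant. Thus the Smith property implies the majority rule. ∎

Strictness matters in this lemma. When a Condorcet winner exists, the game in Theorem 1 of Kondratev and Mazalov has Shapley value $(1,0,\dots,0)$. For $m\ge3$, that game therefore satisfies the majority rule only up to ties.

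A characteristic function is a function $v$ on subsets of $A$ with $v(\emptyset)=0$. It is *convex* if $v(K)+v(L)\le v(K\cup L)+v(K\cap L)$ for all $K,L$, which implies superadditivity. We rank candidates in decreasing order of the Shapley value
$$
\varphi_x(v)=\sum_{K\subseteq A\setminus\{x\}}\frac{|K|!\,(m-|K|-1)!}{m!}\bigl(v(K\cup\{x\})-v(K)\bigr).
$$

## 3. Characteristic function based on an agenda

Define the **grade** of $x$ against $u$ by
$$
g(x,u)=\begin{cases}4,&\text{if } x=u \text{ or } x \text{ covers } u,\\ 2H(x,u),&\text{otherwise.}\end{cases}
$$
Thus a loss earns 0, a draw earns 1, and a win without covering earns 2. For $j=1,\dots,4$, let $B_{u,j}=\{x:g(x,u)\ge j\}$. This set contains $u$.

For a nonempty set $B$, put $e_B(K)=|B|$ if $B\subseteq K$, and $e_B(K)=0$ otherwise. Given nonnegative weights $\lambda=(\lambda_u)_{u\in A}$, define
$$
v_\lambda(K)=\sum_{u\in A}\lambda_u\sum_{j=1}^4 e_{B_{u,j}}(K).
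$$
A coalition is paid for each grade against $u$ that no member of the countercoalition attains.

Each $e_B$ is nonnegative, monotone and convex, so the same is true of $v_\lambda$. In the game $e_B$, the members of $B$ are symmetric and all other candidates are null players. Its Shapley value is therefore 1 on $B$ and 0 elsewhere. By linearity,
$$
\varphi_x(v_\lambda)=\sum_{u\in A}\lambda_u\,g(x,u). \tag{2}
$$

An **agenda** is an ordering $\sigma=(u_1,\dots,u_m)$ of $A$. Let $v_\sigma$ be the game with weights $\lambda_{u_t}=5^{m-t}$. By (2), the base-5 digits of $\varphi_x(v_\sigma)$ are $g(x,u_1),\dots,g(x,u_m)$. Two candidates are thus compared at the first place in the agenda where their grades differ.

In Example 1, take the ballot of voter 1 as the agenda.

| $x$ | $g(x,b)$ | $g(x,a)$ | $g(x,c)$ | $g(x,d)$ | $\varphi_x(v_\sigma)$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $a$ | 4 | 4 | 2 | 0 | 610 |
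| $b$ | 4 | 0 | 2 | 0 | 510 |
| $c$ | 0 | 0 | 4 | 2 | 22 |
| $d$ | 2 | 2 | 0 | 4 | 304 |

The ranking is $a\succ b\succ d\succ c$. If $a$ withdraws, it becomes $b\succ d\succ c$.

We need two lemmas about grades.

**Lemma 2.**

*(i) If $x$ covers $y$, then $g(x,u)\ge g(y,u)$ for all $u$, with strict inequality at $u=x$.*

*(ii) Let $C$ be a clone set and let $g'$ denote the grades in $\pi/C$. Put $\bar x=k$ for $x\in C$ and $\bar x=x$ otherwise. Then $g(x,u)=g'(\bar x,\bar u)$ unless both $x$ and $u$ lie in $C$. If both lie in $C$, then $g(x,u)$ equals the grade in the profile restricted to $C$.*

*Proof.* (i) If $g(y,u)=4$, then $u=y$ or $y$ covers $u$. In both cases $x$ covers $u$. Otherwise,
$$
g(y,u)=2H(y,u)\le 2H(x,u)\le g(x,u).
$$
Also $g(x,x)=4$ and $g(y,x)=0$.

(ii) All members of $C$ have the same result against any outsider. It is therefore enough to assume that $x$ beats $u$ and compare the inequalities $H(x,z)\ge H(u,z)$ in the two profiles.

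- If $x,u\notin C$, the inequalities for $z\in C$ are copies of the one for $z=k$.
- If $x\in C$ and $u\notin C$, then $H(u,z)=0$ for all $z\in C$, so these inequalities hold in both profiles.
- If $u\in C$ and $x\notin C$, then $H(x,z)=1$ for all $z\in C$, with the same conclusion.

In these three cases, the inequalities for $z\notin C$ are identical in $\pi$ and $\pi/C$. Finally, if $x,u\in C$, the inequalities for $z\notin C$ are equalities, so covering is decided inside $C$. ∎

Raising $x$ can create a covering between two other candidates, and so help a rival of $x$. The next lemma shows that this happens only in a grade where the rival was already ahead.

**Lemma 3.** *Let a voter move $x$ up by one position, past $y$, and let $\widehat g$ denote the new grades.*

*(i) For every $u$, we have $\widehat g(x,u)\ge g(x,u)$.*

*(ii) If $z\ne x$ and $\widehat g(z,u)>g(z,u)$, then*
$$
u=y,\qquad g(z,y)=2,\qquad \widehat g(z,y)=4,\qquad g(x,y)\le1.
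$$
*If, in addition, $n$ is odd, then $g(x,y)=0$ and $\widehat g(x,y)\ge2$.*

*Proof.* If $H$ does not change, neither do the grades. Otherwise $H(x,y)$ increases, $H(y,x)$ decreases, and all other entries stay fixed. In particular, $x$ did not beat $y$ before the move, so $g(x,y)\le1$. For odd $n$, a loss has become a win, so $g(x,y)=0$ and $\widehat g(x,y)\ge2$.

By (1), an off-diagonal grade $g(z,u)$ is nondecreasing in row $z$ of $H$ and nonincreasing in row $u$. Only row $x$ increases and only row $y$ decreases. This proves (i).

It also shows that an increase in $g(z,u)$ with $z\ne x$ requires $u=y$ and $z\ne y$. Since $H(z,y)$ is unchanged, $z$ must have begun to cover $y$. Hence $z$ already beat $y$, and its grade has changed from 2 to 4. ∎

**Theorem 1.** *Let $n$ and $m$ be arbitrary. Let the agenda $\sigma$ be either*

*(a) the ballot of a designated voter, or*

*(b) an order fixed in advance, in which case $\pi/C$ retains the earliest member of $C$ and inherits the agenda.*

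*The characteristic function $v_\sigma$ is nonnegative, monotone and convex. Its Shapley value can be computed in $O(nm^2+m^3)$ arithmetic operations. The resulting ranking has no ties and satisfies strict unanimity, monotonicity, the majority rule, the Condorcet and Smith properties, the strict strong Condorcet property, and (C1)–(C3) for every clone set. The procedure is neutral in case (a) and anonymous in case (b).*

*Proof.* The properties of the function were noted above, and the symmetry claims follow from the definition. Computing $H$ takes $O(nm^2)$ operations, and testing (1) for all pairs takes $O(m^3)$. Formula (2) then gives the Shapley value.

Suppose that distinct $x$ and $z$ are tied. All their digits agree, so $g(z,x)=g(x,x)=4$ and $g(x,z)=g(z,z)=4$. Then each covers the other, which is impossible.

Lemma 2(i) and formula (2) give the strict strong Condorcet property. Lemma 1 then gives strict unanimity, the Condorcet and Smith properties, and the majority rule.

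We next prove monotonicity. Suppose that $x\succ z$ and that a voter moves $x$ up past $y$. Let $u^*$ be the first candidate in the old agenda at which the old grades of $x$ and $z$ differ. For every $u$ up to and including $u^*$, we have $g(x,u)\ge g(z,u)$. This excludes the situation in Lemma 3(ii). Consequently, for these $u$,
$$
\widehat g(x,u)-\widehat g(z,u)\ \ge\ g(x,u)-g(z,u)\ \ge\ 0,
$$
and the last inequality is strict at $u^*$.

The agenda is either unchanged or has $x$ advanced by one position. Hence the only candidate that can newly precede $u^*$ is $x$, and $\widehat g(x,x)=4\ge\widehat g(z,x)$. In the new agenda, then, $x$ is at least level with $z$ at every place before $u^*$ and is ahead at $u^*$. Thus $x\succ z$ still holds.

Now let $C$ be a clone set. Take $k$ to be its earliest member in the agenda; in case (a), neutrality permits this choice. In both cases, the agenda for $\pi/C$ is obtained from $\sigma$ by deleting the other clones.

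For (C1), let $x,z\notin C$. By Lemma 2(ii), their digit strings under $\pi$ arise from those under $\pi/C$ by repeating the digit at $k$ in certain later places. These places are the same for both strings. A repeated digit cannot be the first difference, so the comparison is unchanged.

For (C3), let $x,z\in C$. Their digits outside $C$ agree, and their digits on $C$ are those of the restricted profile. The first difference is therefore the same as in that profile.

For (C2), fix $z\notin C$. There are three cases.

1. In $\pi/C$, the digits of $k$ and $z$ differ somewhere before $k$ in the agenda. All clones have the same digits as $k$ in those places. Every clone therefore compares with $z$ as $k$ does in $\pi/C$.
2. There is no such difference, and $g'(z,k)<4$. The first difference then occurs at $k$ in both profiles. Hence $k\succ z$ in both, and the highest clone is above $z$.
3. There is no such difference, and $g'(z,k)=4$. Then $z$ covers $k$ in $\pi/C$, and by Lemma 2(ii) it covers every clone in $\pi$. Hence $z$ is above $k$ in $\pi/C$ and above every clone in $\pi$.

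This proves (C2) and the theorem. ∎

**Remark.** The designated voter may be drawn uniformly at random. This gives an anonymous and neutral lottery over rankings, and the properties in Theorem 1(a) hold for each outcome of the draw. The agenda has no effect when the majority relation is a linear order. It does matter on cycles: with three candidates in a cycle, the first candidate on the agenda wins, whatever the margins.

## 4. Ranking without an agenda

Let $n$ be odd, and let $p_u$ be the number of ballots on which $u$ is first. Using $p=(p_u)$ as the weights, define
$$
v_*=v_p+\sum_{D\text{ dominant}}e_D .
$$
Then
$$
\varphi_x(v_*)=s(x)+r(x),\qquad s(x)=\sum_{u\in A}p_u\,g(x,u), \tag{3}
$$
where $r(x)$ is the number of dominant sets containing $x$.

The quantity $s(x)/2-n$ counts the first places of $x$ and of the candidates it covers, minus the first places of the candidates who beat it. To our recollection, scores of this kind were proposed by K. Munsterhjelm and F. Simmons on the election-methods mailing list, under the names fpA−fpC and Friendly Cover. We do not claim the score as new. The next theorem establishes properties of the full ranking (3). Its proof is in the Appendix.

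**Theorem 2.** *Let $n$ be odd. The function $v_*$ is nonnegative, monotone and convex, and its Shapley value is computable in polynomial time. The resulting procedure is anonymous and neutral. It satisfies unanimity, monotonicity, the majority rule, and the Condorcet, Smith and strong Condorcet properties.*

*It satisfies (C1) for every clone set. It satisfies (C2) whenever one member of $C$ beats all other members, and in particular whenever $|C|=2$.*

*If the ballots are independent and uniformly distributed, the probability of any tie in the ranking is at most $\binom m2\sqrt{m/(2n)}$.*

The case $|C|=2$ is the setting in which Delemazure (2026) defines independence of clones.

**Example 2.** In the 45-voter example of Kondratev and Mazalov (2015), the only dominant set is $A$. The remaining data are as follows.

| Candidate | $a$ | $b$ | $c$ | $d$ | $e$ |
|:--|:-:|:-:|:-:|:-:|:-:|
| Beats | $c,d$ | $a,d$ | $b,e$ | $c$ | $a,b,d$ |
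| Covers | $d$ | none | none | none | $b$ |
| First places | 10 | 8 | 12 | 7 | 8 |
| $\varphi(v_*)$ | 93 | 67 | 81 | 53 | 99 |

The ranking is $e\succ a\succ c\succ b\succ d$, as under the Schulze method. The game in their Theorem 1 gives $e\sim c\succ a\succ b\sim d$.

The table below compares our procedures with the Copeland method.

| Property | $v_\sigma$, ballot | $v_\sigma$, fixed agenda | $v_*$, odd $n$ | Copeland |
|:--|:-:|:-:|:-:|:-:|
| The five original properties | yes | yes | yes | yes |
| Strict strong Condorcet | yes | yes | no | yes |
| Independence of clones | yes | yes | as in Theorem 2 | no |
| No ties on any profile | yes | yes | no | no |
| Neutrality | yes | no | yes | yes |
| Anonymity | no | yes | yes | yes |

Theorem 1 gives up one of the two symmetries, and both of our games use more than the tournament matrix. The next theorem, also proved in the Appendix, accounts for these features. Write $\mu(x,y)=h(x,y)-h(y,x)$ for the *margin* of $x$ over $y$.

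**Theorem 3.**

*(i) No deterministic procedure is anonymous, neutral and monotone and satisfies (C1), (C2) and the strict strong Condorcet property. The conflict already occurs with three voters, four candidates and clone sets of size two.*

*(ii) Let a neutral, monotone procedure depend only on the tournament matrix and satisfy (C1) and the strong Condorcet property. Consider a profile with $m\ge3$ whose margins are all at most $n/(m+1)^2$ in absolute value. Then $x\succeq y$ whenever $x$ beats $y$. In particular, the candidates on any majority cycle are tied. If the procedure depends only on the margins, and not on $n$, this conclusion holds for every profile with $m\ge3$.*

For fixed $m\ge3$ and independent uniform ballots, the margins have order $\sqrt n$, and a majority cycle has positive limiting probability. The procedures in part (ii) therefore produce ties with probability bounded away from zero as $n$ grows, in contrast to Theorem 2. Holliday (2026) proves a related impossibility for winners, involving independence of clones and positive involvement.

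## 5. Conclusion

The five properties in the theorem of Kondratev and Mazalov can be combined with independence of clones at every rank and with the absence of ties. One ballot, used as an agenda, suffices. A neutral procedure that uses only the tournament matrix cannot achieve this. For an odd number of voters, the counts of first places give an anonymous and neutral alternative.

One question remains open here. We do not know whether a deterministic, anonymous and neutral procedure can have the five properties, satisfy (C1) and (C2) for all clone sets, and produce ties with vanishing probability.

## References

1. Banks JS (1985) Sophisticated Voting Outcomes and Agenda Control. *Social Choice and Welfare*, vol. 1. Pp. 295–306.
2. Berker RE, Casacuberta S, Robinson I, Ong C, Conitzer V, Elkind E (2025) From Independence of Clones to Composition Consistency: A Hierarchy of Barriers to Strategic Nomination. arXiv:2502.16973.
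3. Bouyssou D (2004) Monotonicity of 'Ranking by Choosing': A Progress Report. *Social Choice and Welfare*, vol. 23. Pp. 249–273.
4. Delemazure T (2026) Independence of Approximate Clones. arXiv:2601.20779.
5. Freeman R, Brill M, Conitzer V (2014) On the Axiomatic Characterization of Runoff Voting Rules. *Proceedings of AAAI 2014*. Pp. 675–681.
6. Holliday WH (2026) The Incompatibility of the Condorcet Winner and Loser Criteria with Positive Involvement and Resolvability. arXiv:2601.10506.
7. Holliday WH, Pacuit E (2023) Split Cycle: A New Condorcet-Consistent Voting Method Independent of Clones and Immune to Spoilers. *Public Choice*, vol. 197. Pp. 1–62.
8. Kondratev AYu, Mazalov VV (2015) The Ranking Problem of Alternatives as a Cooperative Game. arXiv:1511.04437.
9. Kondratev AYu, Mazalov VV (2020) Tournament Solutions Based on Cooperative Game Theory. *International Journal of Game Theory*, vol. 49. Pp. 119–145.
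10. Laffond G, Lainé J, Laslier JF (1996) Composition-Consistent Tournament Solutions and Social Choice Functions. *Social Choice and Welfare*, vol. 13. Pp. 75–93.
11. McGarvey DC (1953) A Theorem on the Construction of Voting Paradoxes. *Econometrica*, vol. 21. Pp. 608–610.
12. Miller NR (1980) A New Solution Set for Tournaments and Majority Voting. *American Journal of Political Science*, vol. 24. Pp. 68–96.
13. Schulze M (2011) A New Monotonic, Clone-Independent, Reversal Symmetric, and Condorcet-Consistent Single-Winner Election Method. *Social Choice and Welfare*, vol. 36. Pp. 267–303.
14. Tideman TN (1987) Independence of Clones as a Criterion for Voting Rules. *Social Choice and Welfare*, vol. 4. Pp. 185–206.
15. Zavist TM, Tideman TN (1989) Complete Independence of Clones in the Ranked Pairs Rule. *Social Choice and Welfare*, vol. 6. Pp. 167–173.

## Appendix

*Proof of Theorem 2.*

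The function $v_*$ is a nonnegative combination of the games $e_B$, so it is nonnegative, monotone and convex. Anonymity and neutrality follow from the definition.

We first describe the ranking. Dominant sets are nested, since a member of $D\setminus D'$ and a member of $D'\setminus D$ would beat each other. Thus $r(x)>r(z)$ exactly when some dominant set contains $x$ but not $z$. In that case $x$ covers $z$, as in the proof of Lemma 1, and Lemma 2(i) gives $s(x)\ge s(z)$. Consequently, (3) orders candidates first by $r$ and then by $s$.

Call a sequence of candidates, each beating the next, a *path*; a single candidate also counts. We claim that
$$
r(x)\ge r(z)\quad\Longleftrightarrow\quad\text{there is a path from } x \text{ to } z. \tag{4}
$$
A path cannot enter a dominant set from outside, which proves the implication from right to left. Conversely, let $D_z$ be the set of candidates with a path to $z$. No outsider beats a member of $D_z$. Since $n$ is odd, $D_z$ is dominant. It contains $z$, so it contains $x$ whenever $r(x)\ge r(z)$.

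Every dominant set $D$ equals $D_z$ for a member $z\in D$ with the least value of $r$. Hence $r$, and with it (3), is computable in polynomial time.

If $x$ covers $z$, then $r(x)\ge r(z)$ by (4) and $s(x)\ge s(z)$ by Lemma 2(i). This gives the strong Condorcet property and unanimity. The Smith property holds because $r$ is compared first. The Condorcet property and the majority rule follow as in Lemma 1.

For monotonicity, let a voter move $x$ up past $y$, and fix $z\ne x$. It suffices to show that neither $r(x)-r(z)$ nor $s(x)-s(z)$ decreases in sign.

The only possible change in the majority relation replaces the arc $y\to x$ by $x\to y$. A shortest old path from $x$ to $z$ does not use $y\to x$, so it survives. A shortest new path from $z$ to $x$ does not use $x\to y$, so it existed before. By (4), the sign of $r(x)-r(z)$ does not decrease.

To treat $s$, first change the grades while keeping $p$ fixed. Lemma 3 gives
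$$
\widehat g(x,u)-\widehat g(z,u)\ge g(x,u)-g(z,u)\qquad\text{for all } u,
$$
because whenever $z$ gains, it gains 2 and $x$ gains at least 2.

Now change $p$. It changes only if $x$ has reached the top of the ballot, and then one unit passes from $p_y$ to $p_x$. With $\delta=4-\widehat g$, the resulting change in $s(x)-s(z)$ is
$$
\delta(z,x)+\delta(x,y)-\delta(z,y). \tag{5}
$$
Since $n$ is odd, $\delta$ takes only the values 0, 2 and 4. Thus (5) is nonnegative when its first two terms sum to at least 4. Two cases remain, both concerning the new profile.

- If $\delta(z,x)=0$, then $z$ covers $x$, and Lemma 2(i) gives $\delta(z,y)\le\delta(x,y)$.
- If $\delta(z,x)=2$ and $\delta(x,y)=0$, then $z$ beats $x$ and $x$ covers $y$. Hence $H(y,z)\le H(x,z)=0$, so $z$ beats $y$ and $\delta(z,y)\le2$.

So (5) is always nonnegative, and monotonicity follows.

Next let $C$ be a clone set, and use primes for $\pi/C$. We have $p'_k=\sum_{u\in C}p_u$, and the other counts are unchanged. Lemma 2(ii) gives
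$$
s(z)=s'(z)\quad(z\notin C),\qquad s(x)=s'(k)-\sum_{u\in C}p_u\bigl(4-g(x,u)\bigr)\quad(x\in C). \tag{6}
$$
Suppose that $x$ and $z$ are not both in $C$. A path from $x$ to $z$ projects to a path from $\bar x$ to $\bar z$. Conversely, a shortest path from $\bar x$ to $\bar z$ lifts to $\pi$: replace $k$ by the endpoint lying in $C$, or by any clone if there is no such endpoint. By (4), comparisons by $r$ are preserved for these pairs. Together with (6), this proves (C1).

If $x\in C$ beats all other clones, then it covers them. It is therefore a highest-ranked clone, and (6) gives $s(x)=s'(k)$. This proves (C2) for such sets.

Finally, we bound the probability of a tie between given $x\ne z$. A tie requires $s(x)=s(z)$. A ballot headed by $u$ contributes $\gamma(u)=g(x,u)-g(z,u)$ to $s(x)-s(z)$. We have $\gamma(x)\ge0\ge\gamma(z)$, and these numbers are not both zero. Hence $\gamma(x)>\gamma(z)$ in every profile.

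The grades depend on the ballots, so we vary the ballots in a monotone way. Condition on each ballot up to an exchange of the names $x$ and $z$ if it is headed by one of them, and on the entire ballot otherwise. Suppose that $N$ ballots are of the first kind. The set $S$ of those headed by $x$ is then a uniformly random subset of an $N$-element set.

Adding one ballot to $S$ is achieved by moving $x$ up to the top and then moving $z$ down to the former position of $x$. The proof of monotonicity shows that none of these steps decreases $s(x)-s(z)$. At the step where $x$ passes $z$ at the top, the change in $p$ adds $\gamma(x)-\gamma(z)>0$. Thus $s(x)-s(z)$ is strictly increasing in $S$, and the sets $S$ producing equality form an antichain.

By Sperner's theorem, an antichain of subsets of an $N$-element set has at most $\binom N{\lfloor N/2\rfloor}$ members. The conditional probability of a tie is therefore at most
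$$
2^{-N}\binom N{\lfloor N/2\rfloor}\le (N+1)^{-1/2}.
$$
The variable $N$ is binomial with parameters $n$ and $2/m$, so $\mathbb E\,(N+1)^{-1}\le m/(2(n+1))$. By Jensen's inequality, $x$ and $z$ are tied with probability at most $\sqrt{m/(2n)}$. Summing over all pairs completes the proof. ∎

*Proof of Theorem 3.*

(i) Consider Example 1. Contracting $\{a,b\}$ to one candidate $k$ gives the ballots $kcd$, $cdk$, $dkc$. By anonymity and neutrality, these three candidates are tied. Since $a$ covers $b$, we have $a\succ b$ in the original profile. Condition (C2) gives $a\sim c$, and hence $c\succ b$.

Now let voter 1 move $c$ up past $a$. The ballots become $bcad$, $cdab$, $dabc$, and $\{a,d\}$ is a clone set. Contracting it gives $bck$, $ckb$, $kbc$, where again all candidates are tied. By (C1), $c\sim b$ after the move. This contradicts monotonicity.

(ii) Fix a profile as in the statement, and suppose that $x$ beats $y$. Let $W$ be its largest margin and put $\varepsilon=\mu(x,y)$. Then $0<\varepsilon\le W$ and $n\ge W(m+1)^2$. We keep $n$ fixed, so the margins and the tournament matrix determine each other.

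Call a skew-symmetric integer matrix on at most $m+1$ candidates *admissible* if its off-diagonal entries have the parity of $n$ and absolute value at most $W$. Every admissible matrix is the margin matrix of an $n$-voter profile, by the construction of McGarvey (1953). Start with no ballots if $n$ is even and with one ballot if $n$ is odd. The two ballots $u\,u'\,t_1\dots t_\ell$ and $t_\ell\dots t_1\,u\,u'$ increase $\mu(u,u')$ by 2 and leave all other pairs unchanged. Each pair of candidates needs at most $W$ such additions. In total we use at most
$$
1+Wm(m+1)\le n-2
$$
ballots. Complete the profile with pairs of mutually reversed ballots. There is at least one such pair, and any two prescribed candidates can be made adjacent in it.

For an admissible matrix, let $\chi(u,u')$ be $1$, $0$ or $-1$ according as $u\succ u'$, $u\sim u'$ or $u'\succ u$. The construction has two consequences.

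**(A)** Among admissible matrices, $\chi(u,u')$ does not decrease when margins of $u$ are increased or margins of $u'$ are decreased. Indeed, each change by 2 can be realized by one adjacent exchange in a suitable profile, and monotonicity applies.

**(B)** If all members of a set $C$ have the same margin against each outsider, then contracting $C$ preserves the comparisons among outsiders. To see this, realize the contracted matrix and the matrix on $C$ with $n$ ballots each. Substitute the second profile into the first, ballot by ballot, and apply (C1).

Let $R(\alpha,\beta,\gamma)$ be the value of $\chi(u,u')$ for three candidates $u,u',t$ with
$$
\mu(u,u')=\alpha,\qquad \mu(u',t)=\beta,\qquad \mu(t,u)=\gamma .
$$
Neutrality gives $R(W,W,W)=0$. By (A),
$$
R(W,W,\varepsilon)\ge0,\qquad R(W,\varepsilon,W)\ge0. \tag{7}
$$

Consider four candidates with
$$
\mu(b,c)=\mu(c,d)=\mu(d,a)=W,\qquad \mu(a,b)=\mu(a,c)=\mu(d,b)=\varepsilon .
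$$
The majority relation is that of Example 1. Thus $a$ covers $b$, and $a\succeq b$.

Each row of the following table starts from this matrix. It changes margins against the first candidate of the pair or in favour of the second, and then contracts a set. The last column follows from (A) and (B).

| Pair | Margins set to $W$ | Contracted set | Consequence |
|:-:|:-:|:-:|:-:|
| $(b,c)$ | $\mu(c,a)$ | $\{a,d\}$ | $\chi(b,c)\ge R(W,W,\varepsilon)$ |
| $(c,d)$ | $\mu(a,c),\ \mu(d,b)$ | $\{a,b\}$ | $\chi(c,d)\ge R(W,W,W)$ |
| $(d,a)$ | $\mu(b,d)$ | $\{b,c\}$ | $\chi(d,a)\ge R(W,\varepsilon,W)$ |

Hence $a\succeq b\succeq c\succeq d\succeq a$. All four candidates are tied, so both inequalities in (7) are equalities. They describe two of the three pairs in the cycle with margins $W,W,\varepsilon$. By transitivity, the third pair is also tied, that is,
$$
R(\varepsilon,W,W)=0 .
$$

Return to the given profile. For every $z\ne x,y$, decrease $\mu(x,z)$ to $-W$ and increase $\mu(y,z)$ to $W$. Then contract $A\setminus\{x,y\}$. By (A) and (B), the original profile satisfies
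$$
\chi(x,y)\ge R(\varepsilon,W,W)=0,
$$
so $x\succeq y$.

If the procedure depends only on the margins, adding pairs of mutually reversed ballots leaves its ranking unchanged. Any profile can then be enlarged until $n\ge W(m+1)^2$, which proves the last assertion. ∎
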